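# PARSIMONY AND BIC FOR FORECASTS FROM INCORRECT REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that finitely many possibly incorrect regression models have the same population residuals, exactly or up to coefficients of order $N^{-1/2}$. The model with fewest parameters need not be best at predicting an independent replicate of the data. We find the cost of forecasting the next value of the *observed* series, for a class of selection and shrinkage procedures built from finitely many sample moments. The series must be a smooth, short-memory function of Gaussian white noise, with all moments and a nonsingular long-run score covariance. To order $1/N$, forecasting is equivalent to estimating a normal mean, with a target shifted by the one-sided sum $\Lambda$ of the score autocovariances. For Gaussian series and exactly equal residuals, the cost of a selected model is the residual variance times its degrees of freedom, search included. Hence BIC is strictly better than AIC whenever one model has fewer parameters than all the others. Yet in the limit problem, setting the omitted coefficients to zero is admissible if and only if the corresponding block of $-\Lambda$ is a covariance matrix. Otherwise a data-driven rule improves on BIC by a fixed margin at every value of the local parameter.

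*Key words and phrases:* Model selection, misspecified models, same-realization prediction, AIC, BIC, admissibility, degrees of freedom, Malliavin calculus.

## 1. Introduction

The principle of parsimony of Box and Jenkins (1976) is usually read as advice to take, among models that fit equally well, the one with fewest parameters. Findley (1991) showed that the advice can fail when the models are incorrect. In his examples BIC chooses the smaller of two models with probability tending to one, although the larger one predicts an independent replicate of the data better. He suggested that any merit of criteria like BIC should be explained without assuming a correct model.

A forecaster, however, must predict the continuation of the series used for estimation. For a least squares model *fixed in advance*, this changes the cost; see Kunitomo and Yamamoto (1985), Hsu, Ing and Tong (2019), and, for accumulated errors, Wei (1992). For a model *chosen from the data*, Ing and Wei (2005) treated autoregressions that become correct as their order grows. Other analyses of selection and shrinkage retain the independent replicate; recent examples are Jirak and Köstenberger (2024) and González-Casasús and Schorfheide (2025). Corrections for dependence between the sample and the target have been given for linear predictors by Rabinowicz and Rosset (2022) and Atanasov, Zavatone-Veth and Pehlevan (2024).

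We obtain the forecast cost of nonlinear and discontinuous procedures when the models remain incorrect, and use it to decide when parsimony is justified. The obstacle is that the covariance between such a procedure and the next observation must be found with error $o(1/N)$. Convergence in distribution does not give this.

Let $y_t$ be scalar and let $x_t\in\mathbb R^k$ contain all candidate regressors, which may include lags of $y_t$. The dimension $k$ is fixed, and the law of $X_t\equiv(y_t,x_t)$ may depend on the sample size $N$. Let $A_N$ be the population least squares coefficient, and set
$$e_t\equiv y_t-A_N'x_t,\qquad \sigma_N^2\equiv Ee_t^2,\qquad \xi_t\equiv e_tx_t .$$
Thus $E\xi_t=0$, but the scores $\xi_t$ may be serially correlated.

Let $\varepsilon_j$, $j\in\mathbb Z\times\{1,\dots,d\}$, be independent $\mathcal N(0,1)$ variates. Write $\partial_j$ for the Malliavin derivative with respect to $\varepsilon_j$, and $\partial_\alpha\equiv\partial_{j_1}\cdots\partial_{j_n}$ for a list $\alpha$ of length $|\alpha|=n$. Two assumptions are made throughout.

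**(A1)** $X_t$ is obtained from $X_0$ by shifting the $\varepsilon_j$ by $t$ time units. For all $n\ge0$ and $p<\infty$,
$$\sum_{|\alpha|=n}\sup_N\|\partial_\alpha X_0\|_p<\infty .$$
All joint moments of the $X_t$ converge as $N\to\infty$.

This covers Gaussian linear processes with absolutely summable coefficients. It is preserved by absolutely summable linear filters and by smooth transformations whose derivatives grow polynomially, so it also covers non-Gaussian and nonlinear series. We write $\sigma^2\equiv\lim\sigma_N^2$ and
$$\Gamma_s\equiv\lim_N E\xi_s\xi_0',\qquad \Lambda\equiv\sum_{s\ge1}\Gamma_s,\qquad V\equiv\Gamma_0+\Lambda+\Lambda' . \tag{1.1}$$

**(A2)** $V$ is nonsingular, $Ex_tx_t'\to I$, and $h_N\equiv N^{1/2}(A_N-A_0)\to h$ for some vectors $A_0$ and $h$.

The identity matrix here is a choice of coordinates. The candidate models are distinct subspaces $\mathcal S_i\subset\mathbb R^k$, all containing $A_0$, with dimensions $k_i$ and orthogonal projections $P_i$. For a fixed process with $A_N=A_0$, all models have the residual $e_t$. This is condition (4.2) of Findley (1991), under which their likelihood ratios are bounded in probability. Allowing $h\neq0$ gives local alternatives of the kind used by Hjort and Claeskens (2003).

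With $\hat\sigma_i^2$ the residual mean square of model $i$, we consider selection by the smallest value of
$$\mathrm{CRIT}_i\equiv N\log\hat\sigma_i^2+W_Nk_i,\qquad W_N\to W\in[0,\infty],\quad W_N=o(N). \tag{1.2}$$
AIC has $W=2$. BIC, and the other criteria that Findley calls *strongly parsimonious*, have $W=\infty$.

The *forecast cost* of an estimator $\hat\theta$ is
$$F(N)\equiv N\{E(y_{N+1}-\hat\theta'x_{N+1})^2-\sigma_N^2\}. \tag{1.3}$$
The *replicate cost* $F^*(N)$ is defined in the same way with an independent copy of $X_{N+1}$. Apart from the term $N\sigma_N^2$, it is Findley's cost function.

Section 2 proves the probabilistic result on which the paper rests. Section 3 derives the limit of $F(N)$. Section 4 proves a principle of parsimony for the criteria (1.2), and Section 5 determines when it fails for more general procedures.

## 2. The regression of a future value on sample moments

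Call a random variable $\eta$, possibly depending on $N$, *local* if
$$[\eta]_{n,p}\equiv\sum_{|\alpha|=n}\|\partial_\alpha\eta\|_p$$
is bounded in $N$ for all $n\geq0$ and $p<\infty$. These quantities are shift invariant. Products of local variables are local, by the Leibniz rule and Hölder's inequality. In particular, the entries of $\xi_{N+1}$ and $x_{N+1}x_{N+1}'$ are local.

Let $m_t$ be the shifts of a local vector $m_0$ with mean $\mu_N$, and put $M_N\equiv N^{-1}\sum_{t=1}^Nm_t$. Let $\phi$ be a vector function whose derivatives of each positive order are bounded, uniformly in $N$. Define a statistic and its linear part by
$$T\equiv N^{1/2}\{\phi(M_N)-\phi(\mu_N)\},\qquad Y\equiv N^{1/2}\nabla\phi(\mu_N)(M_N-\mu_N).$$

**THEOREM 1.** *Suppose that the eigenvalues of $\operatorname{Var}(Y)$ are bounded away from zero. If $\eta$ is local with mean zero, then $\operatorname{Cov}(\eta,Y)=O(N^{-1/2})$ and, for every $p<\infty$,*
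$$\big\|E(\eta\mid T)-\operatorname{Cov}(\eta,Y)\operatorname{Var}(Y)^{-1}T\big\|_p=O(N^{-1}). \tag{2.1}$$
*If $\operatorname{Var}(Y)$ converges, then $T$ converges in distribution to the centered normal law with the limiting covariance.*

Since (2.1) concerns a conditional expectation, it controls the covariance of $\eta$ with every square integrable function of $T$, continuous or not. For independent summands, conditional expectations given a sum were studied by Zabell (1980).

The proof uses the calculus in Chapter 1 of Nualart (2006) and a covariance identity from the Malliavin–Stein method. For random $K$, write $K=\mathcal O(a_N)$ if $K$ and each derivative $D^nK$, measured in the $\ell^2$ norm, have $L^p$ norms $O(a_N)$ for all $p$. Local variables are $\mathcal O(1)$. We need the following standard facts.

- Orders multiply under products and inner products. Smooth functions with polynomially bounded derivatives preserve $\mathcal O(1)$, and so does the adjoint $D^*$ of $D$.
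- $DK=0$ almost surely on $\{K=0\}$.
- The Poincaré inequalities hold: $\|K-EK\|_p\le C_p\|DK\|_p$ for $p\ge 2$, and $\operatorname{Var}K\le E|DK|^2$.
- With $\Pi_s$ the Ornstein–Uhlenbeck semigroup, put
$$\eta\star K\equiv\sum_ju_j\,\partial_jK,\qquad u_j\equiv\int_0^\infty e^{-s}\Pi_s\partial_j\eta\,ds.$$
Then $\operatorname{Cov}(\eta,K)=E(\eta\star K)$; see Nourdin and Peccati (2012), Section 2.9.

Since $\Pi_s$ contracts $L^p$ and $\partial_\alpha\Pi_s=e^{-|\alpha|s}\Pi_s\partial_\alpha$, we have
$$\sum_j[u_j]_{n,p}\le[\eta]_{n+1,p}. \tag{2.2}$$
The operation $K\mapsto\eta\star K$ obeys the product and chain rules, and preserves orders when $\eta$ is local. The covariance identity also gives $|\operatorname{Cov}(\eta,K)|\le\sum_j\|\partial_j\eta\|_2\|\partial_jK\|_2$. Hence, under (A1), the cross-covariances of polynomials in the $X_t$ are dominated by summable sequences that do not depend on $N$.

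**LEMMA 1.** *The sum $S\equiv\sum_{t=1}^N(m_t-\mu_N)$ is $\mathcal O(N^{1/2})$. If $\eta$ is local, so is $\eta\star S$.*

**PROOF.** Different shifts of an index are distinct, so
$$[\partial_jS]_{n,p}\le[m_0]_{n+1,p}\quad\text{for every }j. \tag{2.3}$$
For $|\alpha|=n\geq1$, the numbers $\|\partial_\alpha S\|_p$ are therefore bounded, and their sum is at most $N[m_0]_{n,p}$. The sum of their squares is $O(N)$. Minkowski's inequality now bounds $D^nS$, and Poincaré's bounds $S$. The second assertion follows from (2.2), (2.3) and the Leibniz rule. ∎

Below, a *test function* is a smooth function that is bounded together with each of its derivatives.

**LEMMA 2.** *Let $T=b+Y+\mathcal O(N^{-1/2})$, where $Y=N^{-1/2}LS$, the vector $b$ and matrix $L$ are nonrandom and bounded, and the eigenvalues of $\operatorname{Var}(Y)$ are bounded away from zero. There are an event $\mathcal G$ and a variable $\chi\in[0,1]$, vanishing off $\mathcal G$, such that $1-\chi=\mathcal O(N^{-r})$ for every $r$ and the following hold. Call $K$* supported *if $K=\mathcal O(1)$ and $K$ vanishes off $\mathcal G$.*

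(a) *For each supported $K$ and each coordinate $a$, there is a supported $\tilde K$ such that $E\{K\nabla_af(T)\}=E\{\tilde Kf(T)\}$ for all test functions $f$.*

(b) *If $0\le K=\mathcal O(1)$ and $f$ is Borel with $0\le f(t)\le C(1+|t|)^C$, then for every $r$*
$$E\{Kf(T)\}\le C_r\int f(t)(1+|t|)^{-r}dt+C_rN^{-r},$$
*where $C_r$ depends on $f$ only through $C$.*

**PROOF.** Let $\Sigma$ and $\Sigma_Y$ have entries $\langle DT_a,DT_b\rangle$ and $\langle DY_a,DY_b\rangle$. Then $\Sigma-\Sigma_Y=\mathcal O(N^{-1/2})$, and $E\Sigma_Y\ge\operatorname{Var}(Y)$ by Poincaré's inequality. By (2.3),
$$\|\partial_i\Sigma_Y\|_p\le CN^{-1}\beta_i,\qquad \beta_i\equiv\sum_j\|\partial_i\partial_jS\|_{2p}.$$
Here $\sup_i\beta_i\le C$ and $\sum_i\beta_i\le CN$. Thus $\|D\Sigma_Y\|_p=O(N^{-1/2})$, and so $\|\Sigma-E\Sigma_Y\|_p=O(N^{-1/2})$ for all $p$.

The matrices $E\Sigma_Y$ lie in a compact set of positive definite matrices. Choose a smooth $\chi_0$ with values in $[0,1]$, equal to one near this set, whose support $\mathcal K$ is a compact set of positive definite matrices. Put $\chi\equiv\chi_0(\Sigma)$ and $\mathcal G\equiv\{\Sigma\in\mathcal K\}$. The variable $1-\chi$ and its derivatives vanish outside an event of probability $O(N^{-r})$ for every $r$. Hölder's inequality gives $1-\chi=\mathcal O(N^{-r})$.

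Let $\iota$ be a smooth, compactly supported function that agrees with matrix inversion on $\mathcal K$, and set $v\equiv\sum_b\iota(\Sigma)_{ab}DT_b$. On $\mathcal G$ we have $\nabla_af(T)=\langle Df(T),v\rangle$. So (a) holds with
$$\tilde K\equiv D^*(Kv)=KD^*v-\langle DK,v\rangle,$$
which is supported.

For (b), let $f$ first be smooth with compact support. Apply (a), once in each coordinate, to the weight $K\chi(1+|T|^2)^r$ and the primitive $\int_{u\le t}f(u)(1+|u|^2)^{-r}du$. This gives
$$|E\{K\chi f(T)\}|\le C_r\int|f(t)|(1+|t|^2)^{-r}dt.$$
The bound extends to Borel $f\ge0$. The part of the expectation containing $1-\chi$ is $O(N^{-r})$. ∎

**PROOF OF THEOREM 1.** Taylor's formula and Lemma 1 give $T=Y+\mathcal O(N^{-1/2})$, so Lemma 2 applies. By the chain rule,
$$\eta\star T=N^{-1/2}U+\mathcal O(N^{-1}),\qquad U\equiv\nabla\phi(\mu_N)(\eta\star S).$$
The vector $U$ is local, and $EU'=N^{1/2}\operatorname{Cov}(\eta,Y)$. This proves the first assertion.

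In what follows, every $K$ with a subscript or a bar is supported and does not depend on the test function $f$. The covariance identity and Lemma 2(a) give
$$\begin{aligned}E\{\eta\chi f(T)\}&=E\{\chi(\eta\star T)'\nabla f(T)\}+E\{(\eta\star\chi)f(T)\}\\&=N^{-1/2}E\{\chi U'\nabla f(T)\}+N^{-1}E\{K_1f(T)\}.\end{aligned} \tag{2.4}$$
By Lemma 2(a) again, this whole expression has the form $N^{-1/2}E\{K_2f(T)\}$.

Apply that conclusion with the local variable $U_a-EU_a$ in place of $\eta$ and $\nabla_af$ in place of $f$, and remove the derivative by Lemma 2(a). It shows that $U$ can be replaced by its mean in (2.4):
$$E\{\eta\chi f(T)\}=\operatorname{Cov}(\eta,Y)E\{\chi\nabla f(T)\}+N^{-1}E\{K_\eta f(T)\}. \tag{2.5}$$
The bounds on $K_\eta$ depend on $\eta$ only through the $[\eta]_{n,p}$.

Now $Y$ is $N^{-1/2}$ times a sum of $N$ centered variables which are local with common bounds. Summing (2.5) over them gives
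$$E\{Y\chi f(T)\}=\operatorname{Var}(Y)E\{\chi\nabla f(T)\}+N^{-1/2}E\{\bar Kf(T)\}. \tag{2.6}$$
Eliminate $E\{\chi\nabla f(T)\}$ between (2.5) and (2.6). With $c\equiv\operatorname{Cov}(\eta,Y)\operatorname{Var}(Y)^{-1}=O(N^{-1/2})$, we obtain
$$E\{(\eta-cT)f(T)\}=N^{-1}E\{Jf(T)\},$$
where
$$J\equiv K_\eta-N^{1/2}c\{\bar K+N^{1/2}(T-\chi Y)\}+N\eta(1-\chi)=\mathcal O(1).$$
Test functions determine finite signed measures. Hence $E(\eta\mid T)-cT=N^{-1}E(J\mid T)$, which proves (2.1).

Finally, take $f(t)=\exp(iu't)$ in (2.6). The characteristic function $\varphi$ of any limit law of $T$ then satisfies $\nabla\varphi(u)=-\{\lim\operatorname{Var}(Y)\}u\,\varphi(u)$, which identifies the law. ∎

## 3. The forecast cost of an estimated regression

Let $m_t$ now be a finite list of polynomials in $X_t,\dots,X_{t-\ell}$ which includes the entries of $X_tX_t'$, and let $\mu\equiv\lim\mu_N$. The $\ell$ presample values are taken to be observed. Let $\hat A$ be the least squares estimate using all of $x_t$, and put $\hat Z\equiv N^{1/2}(\hat A-A_0)$.

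A *procedure* is an estimator of the form
$$\hat\theta=A_0+N^{-1/2}g_N(\hat Z,M_N)$$
when $M_N$ lies in a fixed neighborhood of $\mu$. Elsewhere we require only $|\hat\theta|\le N^C$; for instance, estimates that are undefined or exceed $N$ in norm may be replaced by zero. For $m$ in the neighborhood, $g_N$ must satisfy three conditions.

(i) $g_N(z,m)$ equals one of finitely many Borel functions $G(z,m)$, each with
$$|G(z,m)|\le C(1+|z|)^C,\qquad |G(z,m)-G(z,\tilde m)|\le C(1+|z|)^C|m-\tilde m|.$$

(ii) Which function is used is determined by the outcomes of finitely many comparisons
$$|L_1(m)z|^2-|L_2(m)z|^2>c. \tag{3.1}$$
The matrices $L_1,L_2$ are bounded, with bounded derivatives of all orders. Stacked together, they have full row rank and singular values bounded away from zero. The constant $c$ is arbitrary.

(iii) For almost every $z$, $g_N(z,m)\to g(z)$ as $N\to\infty$ and $m\to\mu$.

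The functions $G,L_1,L_2$ and the constants $c$ may depend on $N$, but their number and bounds may not. We call $g$ the *limit rule*. Every Borel function of polynomial growth is a limit rule. Section 4 verifies that selection by (1.2) is a procedure.

**THEOREM 2.** *Assume* (A1) *and* (A2). *Let $Z\sim\mathcal N(h,V)$ and $B\equiv\Lambda V^{-1}$. For every procedure with limit rule $g$, we have $F^*(N)\to E|g(Z)-h|^2$ and*
$$F(N)\to\rho(g,h)\equiv E|g(Z)-h-B(Z-h)|^2-\operatorname{tr}(\Lambda V^{-1}\Lambda'). \tag{3.2}$$

**PROOF.** By Lemma 1, $M_N$ leaves any neighborhood of $\mu$ with probability $O(N^{-r})$ for every $r$. Changes of polynomial size on this event do not affect the limits. We may therefore assume that $\hat A=\phi(M_N)$ with $\phi$ as in Section 2. After composing with a smooth cutoff in $m$, we may also assume that (i) and (ii) hold for all $m$.

The statistic $T\equiv\hat Z-h_N$ has linear part $(Ex_tx_t')^{-1}N^{-1/2}\sum_t\xi_t$, whose covariance tends to $V$. With $\gamma\equiv g_N(\hat Z,M_N)-h_N$,
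$$F(N)=E(\gamma'x_{N+1})^2-2N^{1/2}E(\gamma'\xi_{N+1}). \tag{3.3}$$

Theorem 1 does not apply to the pair $(\hat Z,M_N)$, whose limit law is degenerate. So we perturb $M_N$. Enlarge the white noise by independent standard normal vectors $\tilde\varepsilon_t$, and for $0<\delta<1$ set
$$\zeta\equiv N^{-1/2}\sum_{t=1}^N\tilde\varepsilon_t,\qquad M^\delta\equiv M_N+\delta N^{-1/2}\zeta,\qquad \gamma^\delta\equiv g_N(\hat Z,M^\delta)-h_N .$$
For fixed $\delta$, the statistic $T^+\equiv(T,N^{1/2}(M^\delta-\mu_N))$ satisfies the hypotheses of Theorem 1, and $\gamma^\delta$ is a function of it.

*The perturbation is harmless.* We claim that, with $C$ independent of $\delta$,
$$\limsup_N N^{1/2}E\{|\xi_{N+1}|\,|\gamma-\gamma^\delta|\}\le C\delta. \tag{3.4}$$
On the event that no comparison changes its outcome, the bound follows from (i).

Consider one comparison (3.1). Exchanging $L_1$ and $L_2$ if necessary, take $c\geq0$. We may suppose that $L_1$ has at least one row, since otherwise the outcome is constant. Put
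$$\tilde T\equiv(L_1(M_N)\hat Z,\,L_2(M_N)\hat Z),\qquad \psi(t_1,t_2)\equiv|t_1|-(|t_2|^2+c)^{1/2}.$$
Since $\psi$ is Lipschitz, a change of outcome implies $|\psi(\tilde T)|\le s\omega$, where
$$s\equiv C\delta N^{-1/2},\qquad \omega\equiv1+|\zeta|^2+|\hat Z|^2.$$
Polar coordinates in $t_1$ show that, for large $r$ and all $u>0$,
$$\int\mathbf 1\{|\psi(t)|\le u\}(1+|t|)^{-r}dt\le Cu,$$
uniformly in $c$. Also
$$\mathbf 1\{|\psi|\le s\omega\}\le\sum_{n\ge1}n^{-3}\omega^3\,\mathbf 1\{|\psi|\le2ns\}.$$
By (ii), Lemma 2(b) applies to $\tilde T$. Use it on each term, with weight $K\equiv\omega^3(1+|\xi_{N+1}|^2)(1+|\hat Z|^2)^C$. The contribution of this comparison to $E\{|\xi_{N+1}||\gamma-\gamma^\delta|\}$ is at most $Cs+O(N^{-1})$. This proves (3.4).

*Passage to the limit.* Lemma 2(b) for $\hat Z$, condition (iii) and dominated convergence show that both $\gamma$ and $\gamma^\delta$ differ from $g(\hat Z)-h$ by terms tending to zero in every $L^p$. The same lemma shows that $g(\hat Z)$ can be approximated in $L^p$, uniformly for large $N$, by continuous compactly supported functions of $\hat Z$. The expectations below can therefore be evaluated under the normal limit law of $T^+$. In particular,
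$$F^*(N)=E\{\gamma'(Ex_tx_t')\gamma\}\to E|g(Z)-h|^2.$$

Theorem 1, applied to the entries of $x_{N+1}x_{N+1}'-Ex_tx_t'$, shows that their conditional expectations given $T^+$ tend to zero in every $L^p$. Replacing $\gamma$ by $\gamma^\delta$, we see that the first term of (3.3) has the same limit as $F^*(N)$.

Let $Y^+$ be the linear part of $T^+$. Let $V^+$ and $\Lambda^+$ be the limits of $\operatorname{Var}(Y^+)$ and $N^{1/2}\operatorname{Cov}(\xi_{N+1},Y^+)$. Their first blocks are $V$ and $\Lambda$. With $T_\infty^+\sim\mathcal N(0,V^+)$, whose first block is $Z-h$, Theorem 1 gives
$$N^{1/2}E(\xi_{N+1}'\gamma^\delta)\to E\{(g(Z)-h)'\Lambda^+(V^+)^{-1}T_\infty^+\}.$$
By normal regression, $E\{\Lambda^+(V^+)^{-1}T^+_\infty\mid Z\}=B(Z-h)$, which does not depend on $\delta$. Letting $\delta\to0$ in (3.4), we obtain
$$F(N)\to E|g(Z)-h|^2-2E\{(g(Z)-h)'B(Z-h)\}. \tag{3.5}$$
Completing the square gives (3.2). ∎

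For a linear rule $g(z)=\Omega z$, the two limits differ by $-2\operatorname{tr}(\Omega'\Lambda)$. Thus *an independent replicate gives the correct limiting cost for all procedures if and only if $\Lambda=0$.*

The matrix $(I-B)V=V-\Lambda$ has positive definite symmetric part $(V+\Gamma_0)/2$, so $I-B$ is invertible. Every rule can therefore be written uniquely as $g(z)=Bz+(I-B)\tilde g(z)$, and
$$\rho(g,h)=E|(I-B)(\tilde g(Z)-h)|^2-\operatorname{tr}(\Lambda V^{-1}\Lambda'). \tag{3.6}$$
This is a one-to-one correspondence between forecasting rules and estimators of a normal mean under a fixed quadratic loss. It preserves admissibility and minimaxity. For example, $g(z)=z$ is minimax, with constant cost $\operatorname{tr}\Gamma_0$. The term $B(Z-h)$ in (3.2) plays the part of the correction in Goldberger's (1962) best linear unbiased predictor.

## 4. Selection among models with the same residuals

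We first verify that selection by (1.2) is a procedure. Let $\hat R\equiv N^{-1}\sum_t x_tx_t'$. Because $A_0\in\mathcal S_i$, the estimate from model $i$ is $A_0+N^{-1/2}\hat P_i\hat Z$, where $\hat P_i$ is the $\hat R$-orthogonal projection onto $\mathcal S_i$. This gives (i).

For a pair $i,j$, let $\hat\sigma_0^2$ be the residual mean square for $\mathcal S_i\cap\mathcal S_j$. Take Gram–Schmidt bases, in the $\hat R$ inner product, for the orthogonal complements of this intersection in $\mathcal S_i$ and in $\mathcal S_j$. Let $t_i$ and $t_j$ be the vectors of $\hat R$ inner products of $\hat Z$ with these bases. Then $N\hat\sigma_i^2=N\hat\sigma_0^2-|t_i|^2$, and similarly for $j$. With $a\equiv\exp\{W_N(k_i-k_j)/N\}\to1$, the inequality $\mathrm{CRIT}_i<\mathrm{CRIT}_j$ reads
$$a|t_i|^2/\hat\sigma_0^2-|t_j|^2/\hat\sigma_0^2>N(a-1).$$
The two complements are linearly independent, so this has the form (3.1).

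Condition (iii) holds with $g(z)=P_{i(z)}z$, where $i(z)$ maximizes $|P_iz|^2-\sigma^2Wk_i$. When $W=\infty$, it maximizes $|P_iz|^2$ over the models of least dimension.

**THEOREM 3.** *Assume* (A1) *and* (A2) *with $h=0$, and select among two or more models by* (1.2). *Let $\pi_i$ be the limiting probability of choosing model $i$, and put $H\equiv E\{g(Z)Z'\}V^{-1}$. Then $H$ is symmetric, $H\ge\sum_i\pi_iP_i$, and*
$$F^*(N)\to\operatorname{tr}(HV),\qquad F(N)\to\operatorname{tr}(H\Gamma_0)\ \ge\ \sum_i\pi_i\operatorname{tr}(P_i\Gamma_0). \tag{4.1}$$
*Suppose further that model 1 has strictly fewer parameters than every other model, and that either*

(a) *$\Gamma_0=\sigma^2I$, as holds for every zero-mean Gaussian series, or*

(b) *model 1 is nested in all the others.*

*Then every strongly parsimonious criterion has limiting forecast cost $\operatorname{tr}(P_1\Gamma_0)$. Every other fixed model, and every criterion with $W<\infty$, has a strictly larger limiting forecast cost.*

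**PROOF.** Almost everywhere, $g$ is the gradient of the convex function
$$\Phi(z)\equiv\tfrac12\max_i(|P_iz|^2-\sigma^2Wk_i),$$
with the stated modification for $W=\infty$. Differentiating the normal density shows that $H$ is the derivative of $u\mapsto Eg(Z+u)$ at zero. It is therefore the Hessian of $u\mapsto E\Phi(Z+u)$, and is symmetric.

Along a line, $\Phi$ is convex and piecewise quadratic, so its derivative can jump only upward. Hence, for any $v$, any $s>0$ and almost every $z$,
$$v'\{g(z+sv)-g(z)\}\ge\int_0^sv'P_{i(z+uv)}v\,du .$$
Take expectations, divide by $s$ and let $s\to0$. This gives $H\ge\sum_i\pi_iP_i$.

Since $g(z)$ is a projection of $z$, we have $E|g(Z)|^2=E\{g(Z)'Z\}=\operatorname{tr}(HV)$. By symmetry of $H$,
$$2E\{g(Z)'BZ\}=2\operatorname{tr}(H\Lambda)=\operatorname{tr}\{H(\Lambda+\Lambda')\}.$$
Now (3.5) and (1.1) give the limits in (4.1). The inequality there follows from $\Gamma_0\ge0$.

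In fact $\Gamma_0$ is positive definite, because $v'\Gamma_0v=0$ would force $v'Vv=0$. So under (a) or (b), $\operatorname{tr}(P_i\Gamma_0)>\operatorname{tr}(P_1\Gamma_0)$ for all $i\ne1$. The fixed model $i$ has limiting cost $\operatorname{tr}(P_i\Gamma_0)$ by (3.5). If $W=\infty$, then $g(z)=P_1z$. If $W<\infty$, then $\pi_1<1$, because $P_i-P_1$ has a positive eigenvalue for $i\ne1$. The conclusion follows from (4.1). ∎

The number $\operatorname{tr}H$ is the degrees of freedom of the rule, in the sense that stems from Stein (1981). Its excess over the mean selected dimension is the price of searching, studied by Tibshirani (2015) and Mikkelsen and Hansen (2018). For Gaussian series, (4.1) says that *the forecast cost is $\sigma^2$ times the degrees of freedom, however incorrect the models are.* The fixed-model cost $\operatorname{tr}(P_i\Gamma_0)$ is the variability index of Hsu et al. (2019).

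Consider the numerical example in Section 3 of Findley (1991). There $y_t$ is a Gaussian AR(6) process with unit variance whose first three autocorrelations vanish, and $x_t=(y_{t-1},y_{t-2},y_{t-3})'$. With $f$ the spectral density,
$$V_{ab}=4\pi\int_{-\pi}^{\pi}\cos a\lambda\,\cos b\lambda\,f^2(\lambda)\,d\lambda.$$
Thus $V$ is nonsingular, and Findley reports the diagonal $(2.9,\,26.3,\,2.4)$. Model 1 uses lag 2, and model 2 uses lags 1 and 3.

Their replicate costs are $26.3$ and $5.3$, which is his counterexample. Their forecast costs are $1$ and $2$. BIC has forecast cost $1$. Using his value $\pi_2=0.17$ for AIC, (4.1) shows that the forecast cost of AIC is at least $1.17$.

## 5. Omitted regressors

Theorem 3 compares least squares fits. We now ask whether omitted coefficients should be set to zero at all.

Let $P$ be the projection for a model, and suppose that $Q\equiv I-P\neq0$. The rule $PZ$ is the limit of this model's least squares fit. If the model has strictly fewest parameters, it is also the limit rule of BIC, at every $h$. Write $V_Q$ and $\Lambda_Q$ for $QVQ$ and $Q\Lambda Q$, regarded as operators on the range of $Q$. Admissibility refers to the risk $\rho(g,h)$, $h\in\mathbb R^k$, among Borel rules.

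**THEOREM 4.** *Assume* (A1) *and* (A2).

(a) *Among the rules $PZ+\gamma(QZ)$, where $\gamma$ takes values in the range of $Q$, the choice $\gamma=0$ is admissible if and only if*
$$-\Lambda_Q\ \text{is symmetric and nonnegative definite.} \tag{5.1}$$

(b) *If* (5.1) *fails, then $\kappa\equiv\operatorname{tr}\Lambda_Q+\operatorname{tr}(\Lambda_Q'\Lambda_Q)^{1/2}$ is positive. With $w\equiv\min\{1,\kappa/(4\operatorname{tr}V_Q)\}$, there is a matrix $\Omega$ such that*
$$\rho(PZ+\Omega QZ,h)\le\rho(PZ,h)-w\kappa\quad\text{for all }h. \tag{5.2}$$
*Moreover, there is a procedure computed from the data alone, using sample autocovariances up to lag $\ell$, whose limiting gain is at least $w\kappa/2$ for all $h$ once $\ell$ is large enough. The required $\ell$ depends only on the $\Gamma_s$ and $Q$.*

(c) *Among all rules, $PZ$ is admissible if and only if* (5.1) *holds, $P(V-\Lambda)Q=0$, and $\operatorname{rank}P\le2$.*

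**PROOF.** Normal regression gives $E\{QB(Z-h)\mid QZ\}=\Lambda_QV_Q^{-1}Q(Z-h)$. Hence
$$\rho(PZ+\gamma,h)-\rho(PZ,h)=E|\gamma(QZ)-\tau|^2-E|\tau|^2, \tag{5.3}$$
where $\tau\equiv Qh+\Lambda_QV_Q^{-1}Q(Z-h)$.

Suppose that (5.1) holds, and give $Qh$ the prior distribution $\mathcal N(0,-\Lambda_Q)$. Then $\tau$ and $QZ$ are jointly normal with mean zero, and their covariance is $-\Lambda_Q+\Lambda_Q=0$. The prior average of (5.3) is therefore $E|\gamma(QZ)|^2$. This is positive unless $\gamma=0$ almost everywhere, which proves sufficiency in (a). Necessity follows from (b).

For (b), take a polar decomposition $\Lambda_Q=U\Psi$, with $U$ orthogonal and $\Psi\equiv(\Lambda_Q'\Lambda_Q)^{1/2}$. Then $\kappa$ is half the squared Frobenius norm of $(I+U)\Psi^{1/2}$. It vanishes exactly when $\Lambda_Q=-\Psi$, which is (5.1).

For $\gamma=\Omega QZ$, the difference (5.3) equals
$$|(I-\Omega)Qh|^2-|Qh|^2+\operatorname{tr}(\Omega V_Q\Omega')-2\operatorname{tr}(\Omega'\Lambda_Q). \tag{5.4}$$
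Choose $\Omega\equiv w(I+U)$. Then $\|I-\Omega\|\le1$, $\|\Omega\|\le2w$ and $\operatorname{tr}(\Omega'\Lambda_Q)=w\kappa$. So (5.4) is at most
$$4w^2\operatorname{tr}V_Q-2w\kappa\le-w\kappa,$$
which proves (5.2).

For the data-driven version, orthonormalize the omitted regressors in the sample, after projecting out the retained ones. Form their scores with the residuals of the full regression. Let $\hat\Lambda$ and $\hat V$ be the sums (1.1) of the sample autocovariances of these scores, truncated at lag $\ell$. Compute $\hat w$ from $\hat\Lambda$ and $\hat V$ by the formulas above, and put
$$\hat\Omega\equiv\hat w\{I+\hat\Lambda(\hat\Lambda'\hat\Lambda+\ell^{-1}I)^{-1/2}\}.$$
Multiply the least squares coefficients of the orthonormalized regressors by $\hat\Omega$, and add the resulting term to the model's forecast.

For large fixed $\ell$, the matrix $\hat\Omega$ is a Lipschitz function of finitely many sample moments near their limit. So this is a procedure, with limit rule $PZ+\Omega_\ell QZ$. If $w_\ell$ is the limit of $\hat w$, then $\|I-\Omega_\ell\|\le1$ and $\|\Omega_\ell\|\le2w_\ell$. As $\ell\to\infty$, we have $w_\ell\to w$ and $\operatorname{tr}(\Omega_\ell'\Lambda_Q)\to w\kappa$. The assertion follows from (5.4).

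For (c) we use two published results. Cohen (1966) proved that a linear estimator $LZ$ of the mean of $Z\sim\mathcal N(h,I)$ is admissible under squared error if and only if $L$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal one. By a lemma of Shinozaki, given in Rao (1976), admissibility does not depend on which positive definite quadratic loss is used.

Under (3.6), the rule $PZ$ corresponds to the estimator $(I-VG)Z$, where $G\equiv(V-\Lambda)^{-1}Q$. After standardizing $Z$, Cohen's conditions become
$$G=G',\qquad 0\le V^{1/2}GV^{1/2}\le I,\qquad \dim\ker G\le2 .$$
The kernel of $G$ is the range of $P$.

If $G$ is symmetric, then $G=QGQ$. The equation $(V-\Lambda)G=Q$ then forces $P(V-\Lambda)Q=0$ and $G=(V_Q-\Lambda_Q)^{-1}$ on the range of $Q$, so $\Lambda_Q$ is symmetric. Conversely, $G$ is symmetric if $P(V-\Lambda)Q=0$ and $\Lambda_Q$ is symmetric.

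In that case $V_Q-\Lambda_Q$ is positive definite, and the nonzero eigenvalues of $V^{1/2}GV^{1/2}$ are those of $(V_Q-\Lambda_Q)^{-1}V_Q$. They are positive, and they are at most one exactly when $\Lambda_Q\le0$. ∎

Suppose that a single regressor is omitted and $\Lambda_Q>0$. By (5.4), including it with weight $\Lambda_Q/V_Q$ on its least squares coefficient gains at least $\Lambda_Q^2/V_Q$, *even when its population coefficient is exactly zero*. This weight is less than $1/2$, and at $h=0$ only weights below twice its value give a gain. That is why the full least squares coefficient, with weight one, loses in Theorem 3.

In Findley's example, $\Lambda_{aa}=(V_{aa}-1)/2>0$ for all three lags, so both of his models are inadmissible. Adding lags 1 and 3 to the choice of BIC, with weights $0.33$ and $0.29$, lowers its forecast cost from $1$ to about $0.5$. Adding lag 2 to his larger model, with weight $0.48$, lowers that model's cost from $2$ to about $-4.1$. A negative cost means that the forecast is better than one using the population coefficients.

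## 6. Other situations

For the forecast of $y_{N+r}$, the proof of Theorem 2 applies unchanged, with $\Lambda$ replaced by $\sum_{s\ge r}\Gamma_s$. The limit in (4.1) becomes $\operatorname{tr}(H\sum_{|s|<r}\Gamma_s)$. This sum of autocovariances, which appears for fixed models in Hsu et al. (2019), need not be nonnegative definite.

For example, take $r=2$, and let $y_t$ and $x_t$ be independent Gaussian AR(1) processes with unit variance and coefficients $0.8$ and $-0.8$. The sum is $1-1.28<0$. In choosing between the null model and the regression on $x_t$, AIC then has a smaller forecast cost than BIC. The optimality in Theorem 3 is thus a property of one-step forecasts.

The first example of Findley (1991) is nonstationary, but it can be treated directly. There the $y_t$ are independent, with unit variance and means $\frac12at^{-1/2}$, and the sample mean $\bar y$ competes with the forecast zero. Since $N^{1/2}E\bar y\to a$,
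$$N\{E(y_{N+1}-\bar y)^2-Ey_{N+1}^2\}=1+N(E\bar y)^2-2N\,E\bar y\,Ey_{N+1}\to1 .$$
Here too the smaller model gives the better forecast.

Our results do not cover models with equal residual variances but different residuals, growing dimension, long memory or heavy tails. Nor do they cover procedures that single out the last few observations, for instance by modeling the residual autocorrelation. Such procedures can reduce the forecast error by an amount that does not vanish with $N$.

## 7. Concluding remarks

Within the setting of Section 1, the principle of parsimony divides into two assertions.

The first is that, among least squares models with the same residuals, the smallest gives the best one-step forecast and nothing is gained by selecting with a bounded penalty. Theorem 3 proves this for Gaussian series and for nested models. It is a justification of strongly parsimonious criteria that assumes no correct model, of the kind Findley called for. It holds at $h=0$ and makes no claim for BIC away from that point.

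The second is that an unneeded coefficient should be set to zero. For an independent replicate, this is the Bayes rule for the belief that the coefficient *is* zero. The proof of Theorem 4 shows that, for forecasting, it is the Bayes rule for the prior $\mathcal N(0,-\Lambda_Q)$. When $-\Lambda_Q$ is not a covariance matrix, there is no such prior, and the parsimonious forecast can be improved at every $h$.
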